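# Personalized Federated Learning: Optimal Complexity for Every Sharing Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized Federated Learning (FL) with smooth convex losses that are coupled through known linear maps and a known quadratic regularizer. For every such structure, we determine how many communication rounds are needed, how often each client must be contacted, and how many gradients each client must compute. All three answers are read off one matrix $K$. With one model per client, they scale as the square roots of the best diagonally scaled condition number of $K$, of $K_{mm}(K^{-1})_{mm}$, and of $K_{mm}$. The lower bounds hold for the given structure and for all randomized algorithms. When each client is coupled to the others through one vector, a new method attains all of them simultaneously. It loses a logarithmic factor only in the gradient count, or when one of the three quantities is close to one. This covers every task-relationship matrix and the usual objectives with shared and local parameters. For arbitrary coupling, the contact and gradient guarantees persist, and we find the optimal number of rounds up to an additive constant.

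## 1 Introduction

Federated learning trains models on data that stay with their owners (McMahan et al., 2017). When the owners differ, each can be given its own model, with ties between the models so that they borrow from one another. Proposed ties include shared layers, a pull towards the mean, similarity graphs and arbitrary task-relationship matrices (Evgeniou et al., 2005; Smith et al., 2017).

Hanzely, Zhao and Kolar (2023) asked whether one optimizer can serve all of these models. They summarized an objective by a few smoothness and convexity constants and gave methods that are optimal for the worst objective with those constants. Such a method can be suboptimal for the objective one actually wants to solve. They left open both the minimax rates of individual objectives and the right way to sample clients.

We address both questions for all problems of the form

$$
\min_{x\in\mathbb R^{k_0\times d}}\Big\{F(x):=\tfrac12\|x\|_Q^2+\sum_{m=1}^M f_m(A_mx)\Big\}. \tag{1}
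$$

The rows of $x$ are model vectors, which may be global, local or shared by a group. The matrix $A_m\in\mathbb R^{k_m\times k_0}$ forms the arguments of the loss of client $m$, and $Q$ is a regularizer. We call $(Q,A_1,\dots,A_M)$ the *structure*. It is known to the algorithm, while the losses $f_m$ are not.

Stack the $A_m$ into a matrix $A$ and define

$$
K:=I+AQ^{-1}A^\top,\qquad B_m:=K_{mm},\qquad C_m:=\big((K^{-1})_{mm}\big)^{-1}, \tag{2}
$$

where subscripts denote client blocks. Our bounds depend on

$$
\kappa:=\min\{t:\ D\preceq K\preceq tD\text{ for a block-diagonal }D\},\quad
\kappa_m:=\lambda_{\max}(C_m^{-1}B_m),\quad
\gamma_m:=\lambda_{\max}(B_m). \tag{3}
$$

When $k_m=1$, we have $\kappa_m=K_{mm}(K^{-1})_{mm}$, the variance inflation factor of coordinate $m$ under covariance $K$.

### 1.1 Contributions

**Lower bounds for each structure.** Theorem 1 proves the lower bounds in Table 1. They hold for the structure at hand, not for a worst case among structures, and need no linear span assumption.

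**One method for all three resources.** We introduce Accelerated Randomized Splitting for Personalized FL (ARS-PFL). It contacts client $m$ with probability proportional to $\sqrt{\kappa_m}$ and attains all the upper bounds in Table 1 in a single run (Theorem 2). Thus every client can be contacted about as rarely as if all other clients could be consulted for free.

**Partial participation.** With at most $b$ clients per round, the optimal number of rounds is of order $(\sqrt\kappa+b^{-1}\sum_m\sqrt{\kappa_m})\log(1/\epsilon)$, under the conditions of Corollary 3.

**The exact rate per round.** With full participation, the best possible contraction factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every structure (Corollary 4).

| Resource | Any algorithm | ARS-PFL |
|---|---|---|
| Rounds | $\Omega(\sqrt\kappa)$ | $O(\sqrt\kappa)$ under Assumption 2 |
| Contacts with client $m$ | $\Omega(\sqrt{\kappa_m})$ | $O(\sqrt{\kappa_m})$ |
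| Gradients of $f_m$ | $\Omega(\sqrt{\gamma_m})$ | $O(\sqrt{\gamma_m}\log 2\chi)$ |

*Table 1: Expected costs divided by $\log(1/\epsilon)$. Here $\chi:=\lambda_{\max}(K)$ and $\epsilon\le c_0\chi^{-2}$ for a small absolute constant $c_0$. Each lower bound is displayed for the case in which its parameter is at least 2.*

### 1.2 Assumptions and Notations

**Notation.** Inner products are Frobenius inner products, and $\|x\|_Q^2=\langle x,Qx\rangle$. We write $x^*$ for the minimizer of $F$, $F^*=F(x^*)$ and $\Delta=F(0)-F^*$.

Since $K\succeq I$, we have $I\preceq C_m\preceq B_m$. Suppose that $D\preceq K\preceq tD$ and that $D$ has no entries between client $m$ and the other clients. Taking blocks of this inequality and of its inverse gives

$$
D_{mm}\preceq C_m\preceq B_m\preceq tD_{mm}. \tag{4}
$$

In particular, $1\le\kappa_m\le\min\{\kappa,\gamma_m\}$.

**Assumption 1.** $Q\succ0$, and each $f_m$ is convex and 1-smooth.

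Assumption 1 is in force throughout. Other smoothness constants are absorbed into $A_m$, and strong convexity of the losses is absorbed into $Q$. The next assumption is used only to bound the rounds of ARS-PFL.

**Assumption 2.** For each $m$, the off-diagonal block row $(K_{mn})_{n\ne m}$ has rank at most one.

**Dual description.** The function $f_m^*-\frac12\|\cdot\|^2$ is closed and convex. Let $h_m$ be its conjugate. Then $f_m(\theta)=\min_v\{h_m(v)+\frac12\|\theta-v\|^2\}$, and $y=\nabla f_m(\theta)$ if and only if $y\in\partial h_m(\theta-y)$.

Put $y_m^*=\nabla f_m(A_mx^*)$, $u^*=Ax^*-y^*$ and $x(y)=-Q^{-1}A^\top y$. The optimality conditions become

$$
x^*=x(y^*),\qquad u^*=-Ky^*,\qquad y_m^*\in\partial h_m(u_m^*). \tag{5}
$$

**Oracle.** A *call* to client $m$ specifies a point $c$ and a symmetric $k_m\times k_m$ matrix $W\succ-I$. It returns the solution $\theta$ of $\theta+W\nabla f_m(\theta)=c$, together with $f_m(\theta)$ and $\nabla f_m(\theta)$. The solution exists and is unique, because the equation says that $v=\theta-\nabla f_m(\theta)$ minimizes $h_m(v)+\frac12\|v-c\|^2_{(I+W)^{-1}}$. The choice $W=0$ is a *gradient call*, and $W\succ0$ is a proximal step.

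**Algorithms.** An algorithm has a random seed, may perform any computation, and runs in rounds. In a round, each client makes a possibly empty sequence of calls to its own loss. These may depend on the seed, on all answers from earlier rounds, and on that client's answers in the current round.

We write $\tau$ for the number of rounds and $\nu_m$ for the number of calls to client $m$. The number of *contacts* $\tau_m$ is the number of rounds in which client $m$ makes a call. An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E[F(\hat x)-F^*]\le\epsilon\Delta$ for all admissible losses.

Section 2 evaluates (3) for specific objectives. Section 3 states the lower bounds and the methods, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Personalized FL Objectives

Let $M\ge2$, and let the data losses $f'_m$ be $\mu$-strongly convex and $L$-smooth with $L>\mu$. Writing $f'_m(\theta)=\frac\mu2\|\theta\|^2+f_m(\sqrt{L-\mu}\,\theta)$ puts the objectives below into the form (1). Table 2 collects their parameters.

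| Objective | $\kappa$ | $\kappa_m$ | $\gamma_m$ |
|---|---|---|---|
| Traditional FL | $L/\mu$ | $1+\frac{L}{M\mu}$ | $1+\frac{L}{M\mu}$ |
| Fully personalized FL | $1$ | $1$ | $L/\mu$ |
| Mixture | $t_\lambda=\frac{L(\mu+\lambda)}{\mu(L+\lambda)}$ | $1+\frac{t_\lambda}{M}$ | $\frac{L+\lambda}{\mu+\lambda}+\frac{L}{M\mu}$ |
| Weight sharing | $L/\mu$ | $1+\frac{L}{M\mu}$ | $L/\mu$ |

*Table 2: The values of $\kappa$ are exact. The other entries hold up to absolute constants.*

### 2.1 Traditional FL and the Mixture Objective

Let $E=\mathbf 1\mathbf 1^\top/M$ and suppose that $K=b(I+(t-1)E)$ with $t\ge1$. Averaging $D$ over permutations of the clients shows that $\kappa=t$. Direct calculation gives

$$
\kappa_m=\Big(1+\frac{t-1}M\Big)\Big(1-\frac{1-1/t}M\Big),\qquad \gamma_m=b\Big(1+\frac{t-1}M\Big).
$$

Traditional FL minimizes $\sum_mf'_m(w)$ and has $b=1$, $t=L/\mu$. We recover the known orders for rounds (Arjevani and Shamir, 2015) and for finite sums (Woodworth and Srebro, 2016; Allen-Zhu, 2017).

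The mixture objective is $\sum_mf'_m(\beta_m)+\frac\lambda2\sum_m\|\beta_m-\bar\beta\|^2$, where $\bar\beta$ is the mean model. It has $b=(L+\lambda)/(\mu+\lambda)$ and $t=t_\lambda$, and $\lambda=0$ is fully personalized FL. For $\lambda\ge\mu$, Hanzely et al. (2020) found the order $\sqrt{\min\{L,\lambda\}/\mu}$ of its round complexity under a span assumption. The general method of Hanzely, Zhao and Kolar misses this order when $\lambda\gg L$. Formula (3) captures it for all $\lambda$.

### 2.2 Shared and Local Parameters

Hanzely, Zhao and Kolar consider losses $f_m(w,\beta_m)$ with one shared vector $w$. Here $A_m$ involves only $w$ and $\beta_m$, and $Q$ has no entries between different $\beta_m$. By block inversion, $Q^{-1}$ is a block-diagonal matrix supported on the local parameters plus a matrix of rank one. Hence Assumption 2 holds.

For weight sharing, $\sum_mf'_m(w,\beta_m)$, the matrix $K$ is the direct sum of the traditional and the fully personalized ones. Their multi-task and adaptive objectives also fit, with $k_m=2$. Those two evaluate one loss at two arguments. Our upper bounds apply to them, while our lower bounds concern arbitrary losses of both arguments.

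They also observed in examples that personalization reduces communication. This holds for every structure. Adding a quadratically penalized private offset to each client's argument adds a block-diagonal matrix $G\succeq0$ to $K$. Replacing $D$ by $D+G$ shows that $\kappa$ cannot increase. Nor can $\kappa_m$, since $B_m$ grows by $G_{mm}$ and the Schur complement $C_m$ grows by at least $G_{mm}$.

### 2.3 Multi-Task FL with an Arbitrary Relationship Matrix

For $P\succeq0$, the objective $\sum_mf'_m(\beta_m)+\frac12\|\beta\|_P^2$ has

$$
K=(LI+P)(\mu I+P)^{-1}.
$$

Assumption 2 holds because $k_m=1$. Sadiev et al. (2021) studied graph penalties under gossip communication and proved a lower bound for a worst-case graph. Our bounds, in the server model, hold for each $P$.

The following example shows why a new method is needed. Split the clients into two equal populations, and let $\sigma$ have entries $\pm M^{-1/2}$ accordingly. Take $\mu=1$, $L=M^2$ and $P=M(I-E)+M^2\sigma\sigma^\top$. This is the mixture objective with an added penalty on the difference between the population means.

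The matrix $K$ has eigenvalue $M^2$ on $\mathbf 1$, an eigenvalue in $[1,2]$ on $\sigma$, and eigenvalue $M$ elsewhere. Thus $K_{mm}\in[M,2M]$ and $(K^{-1})_{mm}\in[\frac1{2M},\frac2M]$. It follows that $\kappa_m\le4$, so ARS-PFL needs $O(M)$ contacts in total per unit of $\log(1/\epsilon)$.

Compare accelerated coordinate descent (Lin et al., 2015; Allen-Zhu et al., 2016). On the dual problem, its guarantee is at best $\sum_m\sqrt{K_{mm}/D_{mm}}$ for a diagonal $D\preceq K$. Testing $D\preceq K$ on $\sigma$ and using Jensen's inequality shows that this is $\Omega(M^{3/2})$. On the primal problem $\min_u\frac12\|u\|_{K^{-1}}^2+\sum_mh_m(u_m)$, testing on $\mathbf 1$ gives the same conclusion. Finally, $\kappa\ge M^2/2$, because $\sigma$ and $\mathbf 1/\sqrt M$ have equal norm under every diagonal $D$. Every method with full participation therefore needs $\Omega(M^2)$ contacts per unit of $\log(1/\epsilon)$.

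## 3 Minimax Optimal Methods

### 3.1 Lower Complexity Bounds

Set $\mathcal N(1)=0$, and for $t>1$ define

$$
q(t)=\frac{\sqrt t-1}{\sqrt t+1},\qquad
\mathcal N(t)=\frac1{2\log(1/q(t))}\,\log\frac{t-1}{4t\chi\epsilon}.
$$

If $t\ge2$ and $\epsilon\le(8\chi)^{-2}$, then $\mathcal N(t)\ge\frac18(\sqrt t-1)\log(1/\epsilon)$.

**Theorem 1.** *For every structure and every $\epsilon\in(0,1)$ there is a constant $c$ with the following property. Let $T\ge2$ and $d\ge c\log T$. Every $\epsilon$-accurate algorithm that makes at most $T$ calls satisfies each of the inequalities*

$$
\mathbb E\,\tau\ge\mathcal N(\kappa),\qquad
\mathbb E[2\tau_m+1]\ge\mathcal N(\kappa_m),\qquad
\mathbb E[2\nu_m+1]\ge\mathcal N(\gamma_m) \tag{6}
$$

*on some instance. The third applies when all calls to client $m$ are gradient calls. Moreover, every nonnegative linear combination of the applicable inequalities holds on a single instance.*

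The budget $T$ may be exponential in the dimension, so local computation is almost unrestricted. The last sentence of the theorem gives lower bounds on totals, with any price per client.

The proof, in Appendix A.2, follows the chain constructions of Nesterov (2018) and Arjevani and Shamir (2015). It hides the chain by a random rotation, as in Woodworth and Srebro (2016). The new step builds a chain for a prescribed $K$ from a dual solution of the scaling problem in (3). A related use of duality shows that diagonal scalings are exact for time-varying uncertainty in robust control (Shamma, 1994).

### 3.2 Accelerated Randomized Splitting for PFL

ARS-PFL solves the system (5). The server maintains a pair $(u,y)$ with $u=-Ky$. Sampled clients return points on the graphs of their $\partial h_m$, and the server corrects its pair using the disagreement. There are three ingredients.

**Local metrics and anchors.** Set

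$$
s_m=\sqrt{\kappa_m},\qquad W_m=B_m/\kappa_m,\qquad R_m=s_m(I+W_m),\qquad R=\operatorname{diag}(R_m).
$$

In the metric $R_m$, the diagonal blocks of both $K$ and $K^{-1}$ are $O(s_m)$. This controls the sampling noise. Each client also has an anchor $z_m$, which is its last answer. Averaging the query with the anchor makes the local problem cheaper to solve.

**Two kinds of momentum.** The metric $R$ need not be good for the number of rounds. Choose scalars $\omega_m>0$ and the smallest $N$ such that

$$
N^{-1}\Omega R\preceq K\preceq N\,\Omega R,\qquad \Omega=\operatorname{diag}(\omega_mI). \tag{7}
$$

Call client $m$ *primal* if $\omega_m\ge1$ and *dual* otherwise. Momentum acts on a Moreau envelope for primal clients and on the envelope of the conjugate for dual clients. This compensates for the mismatch $\omega_m$ in either direction. Put

$$
\alpha_m=\min\{\omega_m,\omega_m^{-1}\},\qquad \eta=\frac1{40N},\qquad p_m=\frac{s_m}{2N}.
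$$

**An implicit server step.** Define the linear map $J$ by $(Jw)_m=w_m$ for primal clients and $(Jw)_m=R_m^{-1}(Kw)_m$ for dual clients. Expanding by blocks gives $\langle w,(K+R)Jw\rangle\ge\|w\|_K^2$. Hence the linear system in step 3 below has a unique solution.

---

**Algorithm 1: ARS-PFL**

Initialize $y_m=\nabla f_m(0)$, $z_m=-y_m$ and $c_m=z_m+R_my_m$. At all times, $u=-Ky$ and $a=u+Ry$. Repeat:

1. For all $m$, set $\bar c_m=\dfrac{c_m+\alpha_ma_m}{1+\alpha_m}$ and $e_m=\dfrac{\bar c_m+(s_m-1)z_m}{s_m}$. Put each client into $S$ independently with probability $p_m$.

2. Each $m\in S$ finds an approximate solution $\theta_m$ of $\theta+W_m\nabla f_m(\theta)=e_m$, using the deterministic solver of Lemma 7. It returns $y'_m=\nabla f_m(\theta_m)$ and $v_m=\theta_m-y'_m$. Set $u'_m=z_m+s_m(v_m-z_m)$ and
$$
\delta_m=\begin{cases}y'_m-y_m&\text{if $m$ is primal,}\\ R_m^{-1}(u_m-u'_m)&\text{if $m$ is dual.}\end{cases}
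$$

3. Set $\hat\delta_m=\delta_m/p_m$ for $m\in S$ and $\hat\delta_m=0$ otherwise. Find $y^+$ from
$$
K(y^+-y)=\eta(K+R)\big(\hat\delta-J(y^+-y)\big).
$$

4. Set $z_m^+=v_m$ for $m\in S$ and $z_m^+=z_m$ otherwise. With $c_m^\circ=\bar c_m+\alpha_m(a_m^+-a_m)$, set
$$
c_m^+=\begin{cases}c_m^\circ-(s_m-1)(z_m^+-z_m)&\text{if $m$ is primal,}\\ c_m^\circ&\text{if $m$ is dual.}\end{cases}
$$

Output $x(y)$.

---

The method makes only gradient calls, and a contact exchanges $O(k_m)$ vectors in $\mathbb R^d$.

**Theorem 2.** *For every structure and every dimension, the output $x^t$ after $t$ iterations satisfies*

$$
\mathbb E[F(x^t)-F^*]\le2\chi^3(1+\eta)^{-t}\Delta .
$$

*With $\ell=\log(2\chi/\epsilon)$, ARS-PFL is therefore $\epsilon$-accurate with*

$$
\tau=O(N\ell),\qquad
\mathbb E\,\tau_m=O(\sqrt{\kappa_m}\,\ell),\qquad
\mathbb E\,\nu_m=O(\sqrt{\gamma_m}\,\ell\log2\chi)
$$

*for all $m$ simultaneously. The hidden constants are absolute. Under Assumption 2, $N\le2\sqrt\kappa$.*

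The proof is in Appendix A.3. Several ingredients have precedents:

- The server's direction resembles projective splitting (Eckstein and Svaiter, 2009).
- Sampled proximal steps appear in Point-SAGA (Defazio, 2016), and the anchors follow Lan and Zhou (2018).
- Momentum on a splitting envelope appears in Patrinos et al. (2014).
- Separating local from global work is the idea of gradient sliding (Lan, 2016).
- Agarwal et al. (2020) combine acceleration with leverage scores, which correspond to $\gamma_m-1$.

We are not aware of an earlier method with the guarantee $\sqrt{\kappa_m}$ for general $K$, with or without the bound on rounds.

**Corollary 3.** *Suppose that Assumption 2 holds, that $\kappa_m\ge2$ for all $m$, and that $\epsilon\le c_0\chi^{-2}$. If at most $b$ clients may be contacted per round, the optimal expected number of rounds in high dimension is*

$$
\Theta\Big(\Big(\sqrt\kappa+\frac1b\sum_m\sqrt{\kappa_m}\Big)\log\frac1\epsilon\Big).
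$$

For the upper bound, split each round of ARS-PFL into $\lceil|S|/b\rceil$ rounds. For the lower bound, combine Theorem 1 with $b\tau\ge\sum_m\tau_m$.

### 3.3 The Exact Number of Rounds

Giselsson and Boyd (2017) found the rate of Peaceman–Rachford splitting, showed that it is tight for that method, and proposed choosing the metric to optimize it. Theorem 1 shows that no algorithm in our model has a better rate, on any structure.

**Corollary 4.** *Let $\kappa>1$. The least number of rounds that achieves accuracy $\epsilon$ in all dimensions, with a number of calls independent of the dimension, is*

$$
\frac{\log(1/\epsilon)}{2\log(1/q(\kappa))}+O(1),
$$

*where the $O(1)$ term depends only on the structure.*

The proof is in Appendix A.4 and does not use Assumption 2.

## 4 Conclusions and Directions for Future Research

The costs of problem (1) are governed by the three quantities in (3). Under Assumption 2, one method meets all of them, up to the logarithmic factors below. The following questions remain open.

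**Coupling of higher rank.** Without Assumption 2, we attain optimal rounds and optimal contacts with two different methods. We do not know whether one method can do both.

**Logarithmic factors.** Our gradient bound has an extra factor $\log2\chi$. In addition, when a parameter $t$ in (3) lies in $(1,2)$, the bounds differ by a factor of order $\log(4/(t-1))$ as $\epsilon\to0$. For ordinary finite sums, Hannah et al. (2018) showed that such a speedup is possible.

**Weaker information.** We require a known structure with the strong convexity contained in $Q$, and we do not count the server's linear algebra. Learned structures, noisy gradients and nonconvex losses are outside our analysis.

## A Technical Proofs

### A.1 Preliminary Estimates

Since $Q+A^\top A\preceq\chi Q$, we have

$$
\tfrac12\|x-x^*\|_Q^2\le F(x)-F^*\le\tfrac\chi2\|x-x^*\|_Q^2,\qquad
\|x(y)-x^*\|_Q^2=\|y-y^*\|_{K-I}^2. \tag{8}
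$$

Let $y_m^0=\nabla f_m(0)$ and $z^0=-y^0$, so that $y_m^0\in\partial h_m(z_m^0)$. The differences $y^0-y^*$ and $z^0-u^*$ sum to $-Ax^*$. By monotonicity, their inner product is nonnegative. Hence

$$
\|y^0-y^*\|^2+\|z^0-u^*\|^2\le\|Ax^*\|^2\le2\chi\Delta. \tag{9}
$$

### A.2 Proof of Theorem 1

Let $\mathcal P$ be a partition of the clients into groups. A *$\mathcal P$-round* is a round in which the members of each group see one another's answers immediately. Define $\kappa_{\mathcal P}$ as in (3), with $D$ block diagonal over groups. All three lower bounds follow from one statement.

**Proposition 5.** *Let $\kappa_{\mathcal P}>1$, $q=q(\kappa_{\mathcal P})$ and $\zeta>0$. There is a constant $c$ such that, for $T\ge2$ and $d\ge c\log T$, some distribution over instances with $\Delta\le1$ has the following property. Every algorithm with at most $T$ calls and a possibly random number $\tau$ of $\mathcal P$-rounds satisfies*

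$$
\mathbb E[F(\hat x)-F^*]\ge\frac{\kappa_{\mathcal P}-1}{2\kappa_{\mathcal P}\chi}\,\mathbb E[q^{2\tau}]-\zeta .
$$

*Proof.* Write $s=\sqrt{\kappa_{\mathcal P}}$ and $k=\sum_{m=1}^Mk_m$.

**Step 1: a dual certificate.** Consider the semidefinite program that maximizes $t$ subject to $tK\preceq D\preceq K$, with $D$ block diagonal over groups. It is strictly feasible and attains its value $s^{-2}$. Let $XX^\top$ and $YY^\top$ be optimal multipliers of the two constraints, with $X,Y\in\mathbb R^{k\times k}$. Stationarity in $t$ gives $X\ne0$. Complementary slackness and stationarity in $D$ give

$$
KX=s^2DX,\qquad KY=DY,\qquad X_gX_g^\top=Y_gY_g^\top
$$

for every group $g$, where the subscript selects the rows of that group.

Consequently $Y_g=X_gO_g$ for an orthogonal matrix $O_g$. Also $\|X\|=\|Y\|$ and $\|X\|_D=\|Y\|_D$. Rescale $X$ and $Y$ by a common factor so that

$$
\|X\|_D^2=\|Y\|_D^2=v_0:=\frac{1-q^2}{\chi s^2}.
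$$

Then $\|X\|_K^2=s^2v_0$ and $\|X\|^2=\|Y\|^2\le\|Y\|_K^2=v_0$.

**Step 2: the chain.** Fix a large integer $n$ and put $n_0=2k(n+1)$. Divide the space of row vectors $\mathbb R^{n_0}$ into *layers* $i=0,\dots,n$ of dimension $2k$. Let $\bar y\in\mathbb R^{k\times n_0}$ have the block $q^i[X,\ sY]$ in layer $i$. Put $\bar u=-K\bar y$ and $\bar x=x(\bar y)$. Step 1 gives

$$
\|\bar y\|^2\le\|\bar u\|^2\le\chi\|\bar y\|_K^2\le\frac{2\chi s^2v_0}{1-q^2}=2 .
$$

Layer $i$ of $\bar x$ has squared $Q$-norm at least $q^{2i}\|X\|_{K-I}^2\ge q^{2i}(s^2-1)v_0$. Let $\bar x_{\ge t}$ be the part of $\bar x$ in layers $i\ge t$, and let $\bar x_{<t}=\bar x-\bar x_{\ge t}$. For every $t\ge0$,

$$
\|\bar x_{\ge t}\|_Q^2\ge\frac{s^2-1}{s^2\chi}\,(q^{2t}-q^{2n+2}). \tag{10}
$$

For each group $g$, split layer $i$ into the orthogonal halves $L_{g,i}^\pm=\{[w,\pm wO_g]:w\in\mathbb R^k\}$. Define *link* $j$ of the group as $L_{g,j-1}^-\oplus L_{g,j}^+$ for $0\le j\le n+1$, omitting halves that do not exist. The links of one group decompose $\mathbb R^{n_0}$ orthogonally. Let $\Pi_{g,j}$ be the corresponding projectors.

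Put $U^\pm=[X_g,\pm Y_g]$. In layer $i$, the blocks of $\bar y_g$ and $\bar u_g$ are

$$
\frac{q^i}2\big((s+1)U^+-(s-1)U^-\big)
\qquad\text{and}\qquad
-\frac{sq^i}2D_{gg}\big((s+1)U^++(s-1)U^-\big).
$$

The rows of $U^\pm$ lie in $L_{g,i}^\pm$, and $U^\pm(U^\pm)^\top=2X_gX_g^\top$. For $1\le j\le n$, the definition of $q$ therefore gives

$$
\bar u_g\Pi_{g,j}\bar y_g^\top
=\frac s2\big(q^{2j-2}(s-1)^2-q^{2j}(s+1)^2\big)D_{gg}X_gX_g^\top=0 .
$$

For $m\in g$, put $b_{m,j}=\langle\bar u_m,\bar y_m\Pi_{g,j}\rangle$. Then $b_{m,j}=0$ for $1\le j\le n$, and $b_{m,n+1}=O(q^{2n})$. Set $\vartheta=q^n$, and take $n$ large enough that $|b_{m,n+1}|\le\vartheta$ for all $m$.

**Step 3: the instance.** Let $V\in\mathbb R^{n_0\times d}$ be uniformly random with orthonormal rows. For $m\in g$, let $Z_m$ be the set of all $v$ such that $\|v\|\le2$ and

$$
\langle v,\bar y_m\Pi_{g,0}V\rangle\le b_{m,0},\qquad
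\langle v,\bar y_m\Pi_{g,j}V\rangle\le\vartheta\quad(1\le j\le n+1).
$$

Take $f_m=\frac12\operatorname{dist}^2(\cdot,Z_m)$. This function is convex and 1-smooth, and $h_m$ is the indicator of $Z_m$. Since $\bar u_mV\in Z_m$, we have $\Delta\le F(0)\le\frac12\|\bar u\|^2\le1$.

Summing the linear constraints shows that $\langle v,\bar y_mV\rangle\le\langle\bar u_m,\bar y_m\rangle+(n+2)\vartheta$ on $Z_m$. Let $v$ be the projection of $A_mx$ onto $Z_m$. Then

$$
f_m(A_mx)\ge\langle\bar y_mV,A_mx-v\rangle-\tfrac12\|\bar y_m\|^2 .
$$

Sum over $m$, use $\langle\bar u,\bar y\rangle=-\|\bar y\|_K^2$, and complete the square:

$$
F(x)\ge\tfrac12\|x-\bar xV\|_Q^2+\tfrac12\|\bar y\|_K^2-M(n+2)\vartheta .
$$

On the other hand, $A\bar x-\bar u=\bar y$ gives $F(\bar xV)\le\frac12\|\bar y\|_K^2$. Thus, for all $x$,

$$
F(x)-F^*\ge\tfrac12\|x-\bar xV\|_Q^2-M(n+2)\vartheta. \tag{11}
$$

**Step 4: each round reveals at most one layer.** Define a simulated run with the same seed. In round $t\ge1$, it answers calls using the set $Z_m^t\supseteq Z_m$ obtained by dropping the constraints with $j\ge t$. Extend the algorithm arbitrarily to inconsistent answers, keeping the bound $T$.

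Let $\mathcal K_{g,t}$ be the sum of links $0,\dots,t-1$ of group $g$. It contains layers $0,\dots,t-2$, and hence links $0,\dots,t-2$ of every group. So the simulated answers of group $g$ in round $t$ depend only on the seed and on the restriction of $w\mapsto wV$ to $\mathcal K_{g,t}$. Similarly, the decision to stop after $t$ rounds and the resulting output depend only on the seed and on layers $0,\dots,t-1$.

Condition on the seed and on the restriction of $V$ to a fixed subspace $\mathcal K$. For $w\perp\mathcal K$, the vector $wV$ is uniform on a sphere of radius $\|w\|$ in a subspace of dimension at least $d-n_0$. For $w$ and $w'\in\mathbb R^d$ fixed by the conditioning, the spherical cap bound (Ball, 1997) gives

$$
\Pr\big[\,|\langle w',wV\rangle|>\beta\|w'\|\|w\|\,\big]\le2e^{-(d-n_0)\beta^2/2}.
$$

Take $\beta=\vartheta/4$. We apply this bound row by row, followed by the Cauchy–Schwarz inequality, in two places.

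First, an answer in round $t$ is determined by the projection $v$ of the query onto $Z_m^t$ in the metric $(I+W)^{-1}$. We have $\|v\|\le2$. For $j\ge t$, the rows of $\bar y_m\Pi_{g,j}$ are orthogonal to $\mathcal K_{g,t}$. Outside the exceptional events,

$$
\langle v,\bar y_m\Pi_{g,j}V\rangle\le2\sqrt2\,\beta\le\vartheta\qquad\text{for all }j\ge t .
$$

Then $v\in Z_m$, so $v$ is also the projection onto $Z_m$. By induction over calls, the real and simulated runs coincide.

Second, suppose that the simulated run stops after $t\le n$ rounds. Apply the bound to the rows of $Q^{1/2}(\hat x-\bar x_{<t}V)$ and of $Q^{1/2}\bar x_{\ge t}$. Outside the exceptional events,

$$
\|\hat x-\bar xV\|_Q^2\ge(1-\beta^2)\|\bar x_{\ge t}\|_Q^2 .
$$

For $t>n$ this inequality is trivial.

There are at most $c'T$ exceptional events, where $c'$ depends only on the structure and on $n$. If none occurs, (10) and (11) give

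$$
F(\hat x)-F^*\ge\frac{s^2-1}{2s^2\chi}(1-\beta^2)(q^{2\tau}-q^{2n+2})-M(n+2)q^n .
$$

Choose $n$ so that the right side is at least $\frac{s^2-1}{2s^2\chi}q^{2\tau}-\zeta/2$. Then choose $c$ so that the exceptional events have total probability at most $\zeta/2$. On those events, use $F(\hat x)\ge F^*$ and $q^{2\tau}\le1$. ∎

We now apply the proposition to three partitions.

*Rounds.* Take singletons, so that $\kappa_{\mathcal P}=\kappa$.

*Contacts.* Take $\{m\}$ and its complement. By (4), $\kappa_{\mathcal P}\ge\kappa_m$. Each maximal run of rounds in which $m$ is idle can be merged into one $\mathcal P$-round. This leaves at most $2\tau_m+1$ such rounds.

*Gradients.* Replace client $m$ by two clients $m'$ and $m''$, each with matrix $A_m/\sqrt2$. This leaves $A^\top A$, and hence $\chi$, unchanged. An instance of the new structure is an instance of the old one, with the 1-smooth loss

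$$
f_m(\theta)=f_{m'}(\theta/\sqrt2)+f_{m''}(\theta/\sqrt2).
$$

Take the partition into $\{m'\}$ and its complement, and run the algorithm's calls in sequence. A gradient call to $f_m$ takes one $\mathcal P$-round, as does each run of calls to other clients. There are at most $2\nu_m+1$ such rounds.

Let $w$ be a unit top eigenvector of $B_m$. The vectors $(w,w)$ and $(w,-w)$, supported on $m'$ and $m''$, have equal $D$-norm for every admissible $D$. Their squared norms under the new $K$ are $2\gamma_m$ and $2$. Hence $\kappa_{\mathcal P}\ge\gamma_m$.

*Combining the bounds.* Write the applicable inequalities in (6) as $\mathbb E\,\tau^{(i)}\ge\mathcal N(t_i)$, omitting the trivial ones with $t_i=1$. Put $l_i=2\log(1/q(t_i))$. The bound in Proposition 5 increases with $\kappa_{\mathcal P}$. Taking $\zeta=\epsilon$, we get for each $i$ a distribution on which the expected error is at least

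$$
2\epsilon\,\mathbb E\exp\big(-l_i(\tau^{(i)}-\mathcal N(t_i))\big)-\epsilon .
$$

Given coefficients $\lambda_i\ge0$, not all zero, choose weights $\pi_i\propto\lambda_i/l_i$ that sum to one. For each $i$ with $\pi_i>0$, draw an independent instance $F_i$ and rescale it to $\pi_iF_i(\cdot/\sqrt{\pi_i})$. Place these instances on disjoint sets of columns and add them. The sum has the same structure and satisfies $\Delta\le1$.

Calls split over the sets of columns. After fixing the other summands, the algorithm is thus an algorithm for summand $i$ with the same costs. The errors of the summands add, so $\epsilon$-accuracy implies

$$
\sum_i\pi_i\,\mathbb E\exp\big(-l_i(\tau^{(i)}-\mathcal N(t_i))\big)\le1 .
$$

Jensen's inequality gives $\sum_i\lambda_i\mathbb E\,\tau^{(i)}\ge\sum_i\lambda_i\mathcal N(t_i)$. Some instance attains at least this average. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

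We first bound the parameters and specify the local solver.

**Lemma 6.**

1. $B_m/s_m\preceq R_m\preceq2s_mC_m$.
2. $1\le N\le2\chi$ *and* $s_m/\alpha_m\le2N$. *In particular,* $p_m\le1$.
3. *Under Assumption 2,* $N\le2\sqrt\kappa$.

*Proof.* Part 1 follows from $R_m=s_mI+B_m/s_m$, $I\preceq C_m$ and $B_m\preceq s_m^2C_m$.

For part 2, (7) forces $N\ge1$, and the choice $\omega_m=1/s_m$ is feasible with $N=2\chi$. Applying (4) to $D=\Omega R/N$ and using part 1 gives

$$
\omega_mB_m/s_m\preceq NC_m,\qquad B_m\preceq2N\omega_ms_mC_m .
$$

Since $s_m^2$ is the least $t$ with $B_m\preceq tC_m$, we get $\omega_ms_m\le N$ and $s_m\le2N\omega_m$.

For part 3, the vectors of block $m$ that are annihilated by all $K_{nm}$ with $n\ne m$ form a subspace of codimension at most one. Choose a basis of this subspace. If necessary, complete it with one vector that is $B_m$-orthogonal to it.

This change of basis preserves the inequalities in part 1 and in (7). It turns $K$ into $K'\oplus P_1\oplus\dots\oplus P_M$, where $K'$ has at most one index per client. Restricting an optimal scaling to those indices gives a diagonal $D$ with $D\preceq K'\preceq\kappa D$.

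For a client with an index in $K'$, write $B_m=b\oplus P_m$, so that $C_m=(b/s_m^2)\oplus P_m$. Set $\omega_m=\sqrt\kappa\,s_mD_{mm}/b$. By (4), $\omega_m$ lies in $[s_m/\sqrt\kappa,\ \sqrt\kappa/s_m]$. Part 1 then gives

$$
(\sqrt\kappa D_{mm})\oplus(P_m/\sqrt\kappa)\preceq\omega_mR_m\preceq2\sqrt\kappa\,(D_{mm}\oplus P_m).
$$

For any other client, $s_m=1$ and $P_m\preceq R_m\preceq2P_m$, and we set $\omega_m=1$. Altogether, $K/\sqrt\kappa\preceq\Omega R\preceq2\sqrt\kappa K$. ∎

**Lemma 7.** *Let $r_m=u'_m+R_my'_m-\bar c_m$. A deterministic solver with $O(\sqrt{1+\gamma_m/\kappa_m}\,\log2\chi)$ gradient calls ensures that*

$$
\|r_m\|_{R_m^{-1}}\le\eta\|\delta_m\|_{R_m}. \tag{12}
$$

*Proof.* Drop the index $m$, and let $\psi(\theta)=f(\theta)+\frac12\|\theta-e\|_{W^{-1}}^2$. The definitions give

$$
r=s(\theta+W\nabla f(\theta)-e)=sW\nabla\psi(\theta).
$$

In the norm $\|\cdot\|_{W^{-1}}$, the function $\psi$ is 1-strongly convex and $L_0$-smooth, where $L_0=1+\gamma_m/\kappa_m$. Mark quantities at its minimizer by "ex".

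Put $y^\circ=y$ for a primal client and $y^\circ=R^{-1}(\bar c-u)$ for a dual client. In both cases $\delta^{\rm ex}=y^{\rm ex}-y^\circ$. Start from $\theta^0=e-Wy^\circ$, so that $\theta^0-\theta^{\rm ex}=W\delta^{\rm ex}$.

Accelerated gradient descent (Nesterov, 2018, Section 2.2) satisfies

$$
\psi(\theta^j)-\psi(\theta^{\rm ex})\le L_0(1-L_0^{-1/2})^j\,\|\theta^0-\theta^{\rm ex}\|_{W^{-1}}^2 .
$$

Also $\|\nabla\psi(\theta)\|_W^2\le2L_0(\psi(\theta)-\psi(\theta^{\rm ex}))$. Hence $O(\sqrt{L_0}\log(L_0/\eta))$ steps give $\|\nabla\psi(\theta)\|_W\le\frac\eta2\|\delta^{\rm ex}\|_W$. By Lemma 6, $\log(L_0/\eta)=O(\log2\chi)$. Since $R\succeq sW$, we obtain $\|r\|_{R^{-1}}\le\frac\eta2\|\delta^{\rm ex}\|_R$.

Finally, $r=(u'-u^{\rm ex})+R(y'-y^{\rm ex})$, and $\langle u'-u^{\rm ex},y'-y^{\rm ex}\rangle\ge0$ by monotonicity. Therefore $\|\delta-\delta^{\rm ex}\|_R\le\|r\|_{R^{-1}}$ for both types of client. The triangle inequality gives (12). ∎

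We now analyze one iteration. The solver is deterministic, so $y'_m,v_m,u'_m,\delta_m,r_m$ can be defined for every client, sampled or not. They do not depend on $S$. Expectations in Steps 1–4 are over $S$.

**Step 1: normalization.** Subtract $y^*$ from $y,y'$, subtract $u^*$ from $u,u',v,z$, and subtract $u^*+Ry^*$ from $a,c,\bar c,c^\circ$. Then multiply $y,y',\delta$ by $R^{1/2}$, and multiply the other listed variables and $r$ by $R^{-1/2}$. Replace $K$ by $R^{-1/2}KR^{-1/2}$.

By (5), the relations among these variables keep their form, now with $R=I$. Moreover, $y'_m\in\partial H_m(v_m)$, where

$$
H_m(v)=h_m(u_m^*+R_m^{1/2}v)-h_m(u_m^*)-\langle y_m^*,R_m^{1/2}v\rangle .
$$

Each $H_m$ is convex and nonnegative, with $H_m(0)=0$. Lemma 6 and (7) become

$$
(K+2I+K^{-1})_{mm}\preceq5s_mI,\qquad \Omega\preceq NK,\qquad \Omega^{-1}\preceq NK^{-1}. \tag{13}
$$

Put $(g_m,o_m)=(y'_m,y_m)$ for primal clients and $(g_m,o_m)=(u'_m,u_m)$ for dual clients. Then $\|\delta_m\|=\|g_m-o_m\|$. Since $\|u\|_{K^{-1}}=\|y\|_K$, (13) gives

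$$
\sum_m\frac{\|o_m\|^2}{\alpha_m}\le2N\|y\|_K^2,\qquad
\sum_m\alpha_m\|a_m\|^2\le4N\|y\|_K^2. \tag{14}
$$

Both $o$ and $a$ are linear in $y$, so (14) also applies to $y^+$ and to $y^+-y$.

**Step 2: one client.** Drop the index $m$, and define

$$
\hat H_z(w)=sH\Big(z+\frac{w-z}s\Big)-(s-1)H(z),\qquad
\phi_z(c)=\min_w\Big\{\hat H_z(w)+\tfrac12\|w-c\|^2\Big\}.
$$

Then $y'\in\partial\hat H_z(u')$, and convexity gives $\hat H_z(0)\le0$. Hence

$$
\Gamma:=\langle u',y'\rangle-\hat H_z(u')=\langle u',y'\rangle-sH(v)+(s-1)H(z)\ge0. \tag{15}
$$

The potential of the client is

$$
\Phi(c,z)=\begin{cases}\phi_z(c)+(s-1)H(z)&\text{if it is primal,}\\ \frac12\|c\|^2-\phi_z(c)&\text{if it is dual.}\end{cases}
$$

Both functions are convex and 1-smooth in $c$. The first is nonnegative because $H\ge0$, and the second because $\hat H_z(0)\le0$.

At $\tilde c:=u'+y'=\bar c+r$, the minimum defining $\phi_z$ is attained at $u'$. Thus $\nabla_c\Phi(\tilde c,z)=g$. The value $\Phi(\tilde c,z)$ is $sH(v)+\frac12\|g\|^2$ in the primal case and $\Gamma+\frac12\|g\|^2$ in the dual case. In both cases,

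$$
\Phi(\tilde c,z)\le sH(v)+\Gamma+\tfrac12\|g\|^2. \tag{16}
$$

Write $\Phi^+=\Phi(c^+,z^+)$ and $\rho=\|c^\circ-\tilde c\|^2=\|\alpha(a^+-a)-r\|^2$. We claim that

$$
\Phi^+\le\Phi(\tilde c,z)+\langle g,c^\circ-\tilde c\rangle+\rho/2. \tag{17}
$$

For an unsampled client, this is smoothness. For a primal client, $\Phi$ depends only on $c+(s-1)z$. So $\Phi^+=\Phi(c^\circ,z)$, and smoothness applies again.

For a sampled dual client, $z^+=v$. Two subgradient inequalities, together with $u'-v=(s-1)(v-z)$, give

$$
\hat H_v(w)\ge H(v)+\langle y',w-v\rangle\ge\hat H_z(u')+\langle y',w-u'\rangle .
$$

Add $\frac12\|w-c^\circ\|^2$ and minimize over $w$. This yields $\phi_v(c^\circ)\ge\phi_z(\tilde c)+\langle y',c^\circ-\tilde c\rangle$. Subtracting from $\frac12\|c^\circ\|^2$ proves (17).

Convexity gives $\Phi(c,z)\ge\Phi(\tilde c,z)+\langle g,c-\tilde c\rangle$. We also have $c^\circ-c=\alpha(a^+-\tilde c+r)$ and $\langle g,\tilde c\rangle=\|g\|^2+\langle u',y'\rangle$. With (17), these imply

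$$
\frac{\Phi^+-\Phi(c,z)}\alpha\le\langle g,a^+\rangle-\|g\|^2-\langle u',y'\rangle+\langle g,r\rangle+\frac\rho{2\alpha}. \tag{18}
$$

Combining (16) and (17) also gives

$$
\Phi^+\le sH(v)+\Gamma+\|g\|^2+\rho. \tag{19}
$$

**Step 3: the server.** Put $\delta^+=\delta-J(y^+-y)$ and $\xi=\hat\delta-\delta$. Thus $\delta_m^+=g_m-y_m^+$ for a primal client and $\delta_m^+=u_m^+-g_m$ for a dual client. Abbreviate

$$
\mathcal Y=\|y^+\|_K^2,\qquad \mathcal D=\|\delta^+\|^2,\qquad \mathcal G=\|y^+-y\|_K^2 .
$$

The server step reads $K(y^+-y)=\eta(K+I)(\delta^++\xi)$. Its inner product with $y^+$ gives

$$
\frac{\mathcal Y-\|y\|_K^2}{2\eta}=\langle y^+-u^+,\delta^+\rangle+\langle y^+,(K+I)\xi\rangle-20N\mathcal G. \tag{20}
$$

For both types of client, expanding $a_m^+=u_m^++y_m^+$ gives the identity

$$
\langle y_m^+-u_m^+,\delta_m^+\rangle+\langle g_m,a_m^+\rangle-\|g_m\|^2
=\langle u_m^+,y_m^+\rangle-\|\delta_m^+\|^2. \tag{21}
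$$

The right sides sum to $-\mathcal Y-\mathcal D$. Define the Lyapunov function

$$
\Psi=\frac{\|y\|_K^2}{2\eta}+\sum_m\Big(\frac{\Phi_m(c_m,z_m)}{\alpha_m}+\frac{s_m-1/2}{p_m}H_m(z_m)\Big),
$$

and put $\mathcal H=\sum_m\big(\Gamma_m+\frac12H_m(v_m)+\frac12H_m(z_m)\big)$.

The expected change of the anchor terms in $\Psi$ is $\sum_m(s_m-\frac12)(H_m(v_m)-H_m(z_m))$. By (15), this equals $\langle u',y'\rangle-\mathcal H$. Adding (18) and (20), and using (21), we obtain

$$
\mathbb E\Psi^+-\Psi\le\mathbb E\Big[-\mathcal Y-\mathcal D-20N\mathcal G-\mathcal H+\langle y^+,(K+I)\xi\rangle+\langle g,r\rangle+\sum_m\frac{\rho_m}{2\alpha_m}\Big]. \tag{22}
$$

Both $\eta s_m/\alpha_m$ and $\eta s_m/p_m$ are at most $1/20$. Together with (19) and $H_m(z_m^+)\le H_m(v_m)+H_m(z_m)$, this gives

$$
\eta\Psi^+\le\tfrac12\mathcal Y+\mathcal H+\eta\sum_m\frac{\|g_m\|^2+\rho_m}{\alpha_m}. \tag{23}
$$

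**Step 4: the error terms.** The blocks of $\xi$ are independent and centered, with $\mathbb E\|\xi_m\|^2\le\|\delta_m\|^2/p_m$. By Young's inequality and (13),

$$
\begin{aligned}
\mathbb E\langle y^+,(K+I)\xi\rangle
&=\mathbb E\langle y^+-y,(K+I)\xi\rangle\\
&\le\frac{\mathbb E\mathcal G}{4\eta}+\eta\sum_m\frac{5s_m}{p_m}\|\delta_m\|^2
=10N\,\mathbb E\mathcal G+\tfrac14\|\delta\|^2 .
\end{aligned}
$$

From (12), (14) and $1\le1/\alpha_m\le2N$, we get four bounds that hold for every $S$:

$$
\sum_m\frac{\|g_m\|^2}{\alpha_m}\le4N(\mathcal Y+\mathcal D),\qquad
\langle g,r\rangle\le\eta\sum_m\frac{\|g_m\|^2}{\alpha_m}+\frac\eta4\|\delta\|^2,
$$

$$
\sum_m\frac{\rho_m}{\alpha_m}\le8N\mathcal G+4N\eta^2\|\delta\|^2,\qquad
\|\delta\|^2\le2\mathcal D+4N\mathcal G .
$$

Add (22) and the expectation of (23), and insert these estimates. Since $\frac12+\eta\le1$ and $\frac14+\frac\eta4+4N\eta^2\le0.3$,

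$$
(1+\eta)\,\mathbb E\Psi^+-\Psi\le\mathbb E\big[-0.3\,\mathcal Y-0.8\,\mathcal D-2N\mathcal G+0.3\|\delta\|^2\big]\le0 .
$$

Hence $\mathbb E\Psi^t\le(1+\eta)^{-t}\Psi^0$.

**Step 5: initialization and costs.** In normalized variables, $c^0=z^0+y^0$ and $y_m^0\in\partial H_m(z_m^0)$. So (16) applies with $v=u'=z^0$ and $y'=y^0$. Using $0\le H_m(z_m^0)\le\langle z_m^0,y_m^0\rangle$ and (13), we find

$$
\eta\Psi^0\le\tfrac12\|y^0\|_K^2+\tfrac1{10}\langle z^0,y^0\rangle+\tfrac1{80}\big(\|y^0\|_K^2+\|z^0\|_{K^{-1}}^2\big)
\le\|y^0\|_K^2+\|z^0\|_{K^{-1}}^2 .
$$

In the original variables, (9) bounds the right side by $2\chi^2\Delta$. By (8), $F(x^t)-F^*\le\chi\eta\Psi^t$. This proves the stated rate.

Thus $t=O(N\ell)$ iterations suffice. Client $m$ is contacted $1+p_mt=O(s_m\ell)$ times in expectation. Lemma 7 and the inequality $s_m\sqrt{1+\gamma_m/\kappa_m}\le\sqrt{2\gamma_m}$ give the gradient bound. The bound on $N$ is part 3 of Lemma 6. ∎

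### A.4 Proof of Corollary 4

The lower bound is Theorem 1. For the upper bound, we give the argument of Giselsson and Boyd (2017) in our notation.

Let $D$ attain $\kappa$ in (3), and now put $R=\sqrt\kappa D$. Start from $a=z^0+Ry^0$. In each round, call every client with $W=R_{mm}-I$ and $c=a_m$. This returns $y'_m\in\partial h_m(v_m)$ with $v+Ry'=a$. Set

$$
y=(R+K)^{-1}(Ry'-v),\qquad a^+=(R-K)y .
$$

Let $a^*=(R-K)y^*$. Monotonicity and (5) give

$$
\|(R+K)(y-y^*)\|_{R^{-1}}\le\|a-a^*\|_{R^{-1}} .
$$

The spectrum of $R^{-1/2}KR^{-1/2}$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Therefore

$$
\|a^+-a^*\|_{R^{-1}}\le q(\kappa)\,\|a-a^*\|_{R^{-1}} .
$$

By (8) and (9), after $t$ rounds we have $F(x(y))-F^*\le C\,q(\kappa)^{2t}\Delta$, where $C$ depends only on the structure. ∎
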